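# When the Self-Adaptive Inertial Method Stops: A Sharp Window for an Analytic Constraint and an Angle Bound for Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial method of Zhang and Cui for split common fixed point problems contains an exact stopping test. We ask when this test is met on a consistent split feasibility problem, where every correction step falls short of the solution set. If the inertial parameters are at most $3-2\sqrt2$, the method never stops when started at rest from an infeasible point. Our other results are finite-dimensional and use an inertial parameter $\theta$ with the usual summability safeguard. Consider a strictly feasible constraint $Ax\in Q$, where $\operatorname{rank}A\ge2$ and $Q$ is a convex body with analytic boundary, such as a ball. The method stops for almost every pair of starting points if and only if $3-2\sqrt2<\theta<2^{-1/3}$. For polyhedral problems whose normal cones have all cosines at least $c>0$, it stops from every start if $2(1-\theta)^2<1-\theta+c\theta(3+\theta)$, and it can fail to stop if this inequality is strictly reversed.

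## 1. Introduction

Let $A\colon H_1\to H_2$ be a bounded linear mapping between real Hilbert spaces. Given mappings $U$ on $H_1$ and $T$ on $H_2$ with fixed point sets $F(U)$ and $F(T)$, the split common fixed point problem [1] asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T).\tag{1}$$
Its basic instance is the split feasibility problem [2], in which $C$ and $Q$ are closed convex sets and we require
$$x\in C,\qquad Ax\in Q.\tag{2}$$
The data constraint $\|Ax-b\|\le\delta$ of signal recovery is the case where $C=H_1$ and $Q$ is a ball.

Byrne's CQ algorithm [3] needs an estimate of $\|A\|$. López et al. [4] and Wang [5] removed this need by using stepsizes of Polyak's type [6]. Zhang and Cui [7] added the inertial step of Alvarez and Attouch [8]. With $U'=I-U$ and $T'=I-T$, their method reads
$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k-\tau_k\big[U'w^k+A^*T'Aw^k\big],\tag{3}$$
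$$\tau_k=\frac{\|U'w^k\|^2+\|T'Aw^k\|^2}{2\|U'w^k+A^*T'Aw^k\|^2}.\tag{4}$$
It stops when the bracket in (3) vanishes, which happens exactly when $w^k$ is a solution. The analysis in [7] sets this case aside and proves weak convergence of infinite sequences. The wider parameter ranges known for related inertial iterations [9, 10] also concern convergence in the limit. We study the case that was set aside: *does the algorithm ever stop?*

There is reason for doubt. When $U$ and $T$ are projections, the correction in (3) goes only halfway to a hyperplane separating $w^k$ from the solutions. Known finitely convergent projection methods use longer steps. Motzkin and Schoenberg [11] proved that reflections terminate on full-dimensional polyhedra. Goffin [12] obtained ranges of relaxation parameters in $[1,2]$ that depend on the corners of the polyhedron. Reflections also underlie the termination results for the Douglas–Rachford method in [13]. Another line of work lengthens the steps or perturbs the constraints by a prescribed sequence [14–18]. It covers general convex sets with an interior point and all starting points, but it changes the algorithm.

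In this paper, we leave (3)–(4) unchanged and determine when inertia alone makes it stop. For projections, the results are as follows. In the last three, the spaces are finite-dimensional and the inertial parameter $\theta$ is used with the rule (12) below.

* If $\theta_k\le3-2\sqrt2$ and $x^0=x^1$ is infeasible, the algorithm never stops, on any consistent problem (2) (Theorem 1).
* Let $C=H_1$ and $\operatorname{rank}A\ge2$, and let $Q$ be a convex body with analytic boundary whose interior meets the range of $A$. Then the algorithm stops for almost every $(x^0,x^1)$ if and only if
$$3-2\sqrt2<\theta<2^{-1/3}.\tag{5}$$
Even in this window, some starts never stop (Theorems 2 and 3, Corollary 1).
* If $C$ is also a body with analytic boundary, some point of $C$ is mapped into the interior of $Q$, and (5) holds, then almost every run stops or converges to a point at which both constraints are active (Corollary 1).
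* For polyhedral problems with acute normal cones, we find the best bound on $\theta$, in terms of the angle, above which every run stops (Theorems 4 and 5).

The window (5) contains the value $1/2$ used in [7, Remark 3], and also the upper part of the range $\theta<\sqrt5-2$ of [7, Theorem 2]. All results are proved for a general under-relaxation.

The lower end of (5) is the classical critical damping of a momentum recursion; see, e.g., [19]. The upper end comes from curvature. Near a smooth boundary, the normal oscillation decays like $(\theta/2)^{k/2}$, while the tangential velocity pushes the iterates outward by about $\theta^{2k}$. A volume estimate shows that the oscillation wins almost everywhere when $\theta^3<1/2$. We then pull null sets back to the starting points, as in the work on saddle avoidance [20]. We know of no earlier termination theorem for this method, or of an earlier appearance of this upper threshold.

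## 2. Preliminary

The solution set $S$ of (2) is assumed nonempty. We fix $\lambda\in(0,1)$ and put
$$\mu=1-\lambda,\qquad \theta_-=\frac{1-\sqrt\lambda}{1+\sqrt\lambda},\qquad \theta_+=\mu^{1/3}.\tag{6}$$
Then $\theta_-<\mu<\theta_+$, and $\lambda=1/2$ gives the endpoints in (5). The function
$$g(x)=\big(\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2\big)^{1/2}\tag{7}$$
is convex and Lipschitz, and it vanishes exactly on $S$. Outside $S$ it is differentiable, with $g\nabla g=(I-P_C)+A^*(I-P_Q)A$, and $\nabla g\ne0$ by convexity. Define
$$G(w)=w-\lambda\frac{g(w)}{\|\nabla g(w)\|^2}\nabla g(w),\qquad w\notin S.\tag{8}$$
The letter $K$ denotes constants independent of the iteration index.

**Definition 1.** Let $H_1=\mathbb R^n$. A point $\bar x\in\partial S$ is *smooth* if $g=\max\{\varphi,0\}$ near $\bar x$ for a $C^3$ function $\varphi$ with $\nabla\varphi(\bar x)\ne0$. It is *curved* if, in addition, $\langle\nabla^2\varphi(\bar x)v,v\rangle>0$ for some $v\perp\nabla\varphi(\bar x)$.

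**Definition 2.** An *analytic body* is a compact convex set with nonempty interior and real-analytic boundary. A mapping is *nonsingular* if preimages of Lebesgue null sets are null.

We use three standard facts. The signed distance to the boundary of an analytic body is analytic near the boundary and everywhere outside the body. A nonzero analytic function on a connected open set vanishes only on a null set. A $C^1$ mapping whose Jacobian vanishes only on a null set is nonsingular.

**Lemma 1** (see [7, Theorems 1 and 2]). *Let $U$ and $T$ be nonexpansive, let (1) be consistent, and let (3)–(4) generate an infinite sequence. This sequence converges weakly to a solution if $\sup_k\theta_k<1$ and $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$, or if $\theta_k\equiv\theta<\sqrt5-2$.*

**Lemma 2.** *Let $\theta_-<\theta<1$ and*
$$R=\begin{pmatrix}\mu(1+\theta)&-\mu\theta\\1&0\end{pmatrix},\qquad \chi(z)=z^2-\mu(1+\theta)z+\mu\theta.\tag{9}$$
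*Then $\chi>0$ on $\mathbb R$, and there is a norm $|\cdot|$ on $\mathbb R^2$ with $|R\xi|=\sqrt{\mu\theta}\,|\xi|$. Moreover, there are $p\in\mathbb N$ and $\gamma>0$ such that every $\xi\in\mathbb R^2$ satisfies $(R^j\xi)_1\le-\gamma|\xi|$ for some $j\in\{1,\dots,p\}$.*

*Proof.* The condition $\theta>\theta_-$ means that $\mu(1+\theta)^2<4\theta$. Hence the characteristic polynomial $\chi$ has no real root, and $R$ is similar to $\sqrt{\mu\theta}$ times a rotation through an angle $\omega\in(0,\pi)$. This gives the norm. For $\xi\ne0$ we have $(R^j\xi)_1=a(\mu\theta)^{j/2}\cos(j\omega+\psi)$ with $a>0$, which is negative for some $j\ge1$. Compactness of the unit circle gives $p$ and $\gamma$. □

## 3. The Algorithm

The mappings $U=I-2\lambda(I-P_C)$ and $T=I-2\lambda(I-P_Q)$ are nonexpansive, with fixed point sets $C$ and $Q$. For $\lambda=1/2$ they are the projections. Substituting them into (3)–(4) gives the following form of the method of [7].

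**Algorithm 1.** Choose $x^0,x^1\in H_1$. For $k\ge1$, set $d^k=x^k-x^{k-1}$ and $w^k=x^k+\theta_kd^k$. If $w^k\in S$, stop. Otherwise set
$$x^{k+1}=G(w^k),\qquad s^k=w^k-x^{k+1},\quad\text{so that}\quad d^{k+1}=\theta_kd^k-s^k.\tag{10}$$

*Remark 1.* The gradient inequality gives
$$g(G(w))\ge\mu\,g(w)>0\qquad(w\notin S).\tag{11}$$
Thus none of $x^2,x^3,\dots$ is a solution, and without inertia the algorithm cannot stop from an infeasible point. Compare [16, Example 6].

*Remark 2.* Except in Theorem 1, we fix $\theta\in(0,1)$ and use
$$\theta_k=\min\{\theta,\ \varepsilon_k/\|d^k\|^2\}\qquad(\theta_k=\theta\text{ if }d^k=0),\tag{12}$$
under one of the following conditions:

(c1) $\varepsilon_k>0$, $\sum_k\varepsilon_k<\infty$ and $\varepsilon_k^{1/k}\to1$;

(c2) $\varepsilon_k\equiv\infty$ and $\theta<\sqrt5-2$.

The rule in [7, Remark 3] is (c1) with $\theta=1/2$ and $\varepsilon_k=(k+1)^{-2}$. By Lemma 1, in finite dimensions every infinite sequence converges to a point of $S$. This point lies in $\partial S$, since it is also the limit of $w^k\notin S$.

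For each $\rho\in(0,1)$ we have $\inf_k\varepsilon_k\rho^{-k}>0$. Hence a bound $\|d^k\|\le t\rho^k$ implies $\theta_k=\theta$ if $k$ is large, and for every $k$ if $t$ is small.

We shall verify the hypotheses of our main theorem under the following assumption.

(H) $H_1=\mathbb R^n$, $H_2=\mathbb R^m$, $A\neq0$, $Q$ is an analytic body, $C$ is an analytic body or $\mathbb R^n$, and $Az\in\operatorname{int}Q$ for some $z\in C$.

**Lemma 3.** *Under (H), the mapping $G$ is nonsingular. Moreover, every $\bar x\in\partial S$ is smooth unless both $\bar x\in\partial C$ and $A\bar x\in\partial Q$.*

*Proof.* If only $C$ is active at $\bar x$, let $\varphi$ be its signed distance. If only $Q$ is active, let $\varphi$ be its signed distance composed with $A$. In that case $\langle\nabla\varphi(\bar x),\bar x-z\rangle>0$, so $\nabla\varphi(\bar x)\ne0$. This proves the second assertion.

For the first, translate so that $z=0$. The sets $\partial C$ and $A^{-1}(\partial Q)=\partial(A^{-1}Q)$ are null. Where $w\notin C$ and $Aw\in Q$, the mapping $G=\mu I+\lambda P_C$ has a Lipschitz inverse, so it is nonsingular there.

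Two regions remain. On $\Omega=\{w\notin C,\ Aw\notin Q\}$, the mapping $G$ is analytic; here put $B=I+A^*A$. Where $w\in C$ and $Aw\notin Q$, it agrees with the mapping $G$ of the problem with $C=\mathbb R^n$, which is analytic on $\Omega=\{Aw\notin Q\}$; here put $B=A^*A$. In both cases it suffices to show that $\det DG$ does not vanish identically on any component of $\Omega$.

Let $w\in\Omega$. Choose an eigenvector $v$ of $B$ for the eigenvalue $\|B\|$, with its sign such that $\langle Aw,Av\rangle\ge0$. Since $Aw$ and $Av$ are nonzero, the segment $[w,v]$ avoids $\ker A$. Hence $t[w,v]\subset\Omega$ for large $t$. Also $tw\in\Omega$ for all $t\ge1$. Therefore $tv$ lies in the component of $w$ for large $t$.

The projections involved have bounded range. So, uniformly for $y$ near $v$,
$$\frac{G(ty)}{t}\longrightarrow G_\infty(y)=y-\lambda\frac{\langle By,y\rangle}{\|By\|^2}By\qquad(t\to\infty).$$
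The quotient on the right has zero gradient at $v$. Thus $DG_\infty(v)=I-\lambda B/\|B\|$, which is invertible. By the stability of Brouwer's degree, for large $t$ the mapping $y\mapsto G(ty)/t$ sends a fixed small ball about $v$ onto a set with nonempty interior. By Sard's theorem, $\det DG\not\equiv0$ on the component of $w$. □

## 4. Termination Analysis

We first show that small inertia cannot produce termination. No regularity is needed, and the spaces may be infinite-dimensional.

**Theorem 1.** *Let $0\le\theta_k\le\theta_-$ for all $k$, and put $q=1-\sqrt\lambda$. If $x^1\notin S$ and $g(x^1)\ge q\,g(x^0)$, in particular if $x^0=x^1\notin S$, then Algorithm 1 never stops, and $g(x^{k+1})\ge q\,g(x^k)$ for all $k$.*

*Proof.* Suppose that $g(x^k)>0$ and $g(x^k)\ge q\,g(x^{k-1})$. Since $(1+\theta_k)x^k=w^k+\theta_kx^{k-1}$, convexity yields
$$g(w^k)\ge(1+\theta_k)g(x^k)-\theta_kg(x^{k-1})\ge\Big(1-\theta_-\frac{1-q}{q}\Big)g(x^k)=\frac{g(x^k)}{1+\sqrt\lambda}>0.$$
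So the algorithm does not stop at step $k$, and (11) gives $g(x^{k+1})\ge q\,g(x^k)$. The claim follows by induction. □

From now on, the spaces are finite-dimensional and (12) is in force. Near a smooth point $\bar x$, write $h_k=\varphi(x^k)$ and $\xi_k=(h_k,h_{k-1})^\top$. If $x^{k-1}$ and $x^k$ are close to $\bar x$, Taylor expansion at $x^k$ gives
$$\varphi(w^k)=(1+\theta_k)h_k-\theta_kh_{k-1}+\tfrac12\theta_k(1+\theta_k)\langle\nabla^2\varphi(x^k)d^k,d^k\rangle+O(\|d^k\|^3).\tag{13}$$
If also $w^k\notin S$, then (8) gives
$$h_{k+1}=\mu\varphi(w^k)+O(\varphi(w^k)^2),\qquad d^{k+1}=\theta_kd^k+O(\varphi(w^k)).\tag{14}$$
The next lemma shows that a run which does not stop must slide along the boundary.

**Lemma 4.** *Let $\theta>\theta_-$. Suppose that Algorithm 1 generates an infinite sequence converging to a smooth point. Then $\theta_k=\theta$ for large $k$, and*
$$\|d^k\|=O(\theta^k),\qquad g(x^k)=O(\theta^{2k}).$$

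*Proof.* By Remark 1, $h_k=g(x^k)>0$ for large $k$. Since $h_k-h_{k-1}=O(\|d^k\|)$, (13) and (14) give
$$h_{k+1}=\mu h_k+\mu\theta_k(h_k-h_{k-1})+o(h_k+\|d^k\|).$$
Put $D_k=\max\{h_k-h_{k-1},0\}$. Up to terms $o(h_k+\|d^k\|)$, we obtain
$$D_{k+1}\le\mu D_k,\qquad h_{k+1}\le D_k+\mu h_k,\qquad \|d^{k+1}\|\le K(D_k+h_k)+\theta\|d^k\|.$$
The matrix of this system is nonnegative and triangular, with diagonal entries $\mu,\mu,\theta$. Its spectral radius stays below $1$ under small perturbations, so $\|d^k\|$ decays geometrically. By Remark 2, $\theta_k=\theta$ for large $k$.

For such $k$, (13) and (14) imply
$$\xi_{k+1}=R\xi_k+O(\|d^k\|^2+|\xi_k|^2),\qquad \|d^{k+1}\|+|\xi_{k+1}|\le K(\|d^k\|+|\xi_k|).$$
Choose $j\le p$ for $\xi_k$ as in Lemma 2. Iterating $j$ times, we find
$$0<h_{k+j}\le-\gamma|\xi_k|+K(\|d^k\|^2+|\xi_k|^2).\tag{15}$$
Since $\xi_k\to0$, it follows that $|\xi_k|=O(\|d^k\|^2)$. Now (13) and (14) give $\|d^{k+1}\|\le\theta\|d^k\|(1+K\|d^k\|)$. As $\sum_k\|d^k\|<\infty$, we conclude that $\|d^k\|=O(\theta^k)$, and hence $h_k=O(\theta^{2k})$. □

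**Theorem 2.** *Assume that $H_1=\mathbb R^n$, that $G$ is nonsingular, and that $\theta_-<\theta<\theta_+$. Then, for almost every $(x^0,x^1)\in\mathbb R^{2n}$, Algorithm 1 either stops or converges to a point of $\partial S$ that is not smooth.*

*Proof.* Choose $\mu'$ with $\theta^3<\mu'<\mu$. Near a smooth point $\bar x$, the mapping $G$ extends across $\partial S$ as
$$\widetilde G=I-\lambda\varphi\nabla\varphi/\|\nabla\varphi\|^2.$$
Its derivative at $\bar x$ is $I-\lambda uu^\top$, where $u$ is the unit normal, so its Jacobian there equals $\mu$.

Take an open ball $V$ about $\bar x$ so small that two properties hold on the concentric closed ball of three times the radius. First, $\widetilde G$ is injective and $\det D\widetilde G\ge\mu'$. Second, $\varphi$ and $n-1$ of the Cartesian coordinates form a $C^1$ coordinate system. Countably many such balls $V$ cover the set of smooth points.

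On $V\times V$, the mapping
$$\Phi(y,x)=\big(x,\ \widetilde G((1+\theta)x-\theta y)\big)$$
is injective and satisfies $|\det D\Phi|\ge\theta^n\mu'$. For $L\in\mathbb N$ and $j\ge0$, let
$$W_j=\{(y,x)\in V\times V:\ \|x-y\|\le L\theta^j,\ |\varphi(x)|\le L\theta^{2j},\ |\varphi(y)|\le L\theta^{2j}\}.$$
In the chosen coordinates, $\varphi(x)$ and $\varphi(y)$ range over intervals of length $2L\theta^{2j}$. The other $n-1$ coordinates of $x$ are bounded, and those of $y$ lie within $L\theta^j$ of them. Therefore
$$\operatorname{vol}(W_j)\le K\theta^{4j}\theta^{(n-1)j}=K\theta^{(n+3)j}.$$

Let $Z(V,L)$ be the Borel set of pairs whose $j$th iterate under $\Phi$ lies in $W_j$ for every $j\ge0$. The change of variables formula gives
$$\operatorname{vol}Z(V,L)\le(\theta^n\mu')^{-j}\operatorname{vol}(W_j)\le K(\theta^3/\mu')^j\longrightarrow0.$$
Hence the union $Z$ of the countably many sets $Z(V,L)$ is null. By Lemma 4, every infinite sequence converging to a smooth point has $(x^{k-1},x^k)\in Z$ for some $k$.

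It remains to pull $Z$ back to the start. The step $(x^{k-1},x^k)\mapsto(x^k,x^{k+1})$ is the composition of
$$(x^{k-1},x^k)\mapsto(x^k,w^k)\qquad\text{and}\qquad(x,w)\mapsto(x,G(w)).$$
The first mapping is nonsingular, since $d^k\mapsto\theta_kd^k$ is a dilation inside a ball and an inversion outside it. The second is nonsingular by hypothesis and Fubini's theorem. Thus, for each $k$, the starts with $(x^{k-1},x^k)\in Z$ form a null set. Taking the union over $k$ completes the proof. □

*Remark 3.* The starts with $x^0=x^1$ form a null set, but (15) covers them locally. If $\theta>\theta_-$ and $x^0=x^1\notin S$ is close enough to a smooth point, then the algorithm stops within $p$ steps. Otherwise (15) would hold with $k=1$ and $d^1=0$, which is impossible for small $\xi_1\ne0$.

We next show that neither the upper bound on $\theta$ nor the exceptional set can be removed.

**Theorem 3.** *Assume that $S$ has a curved smooth point.*

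(i) *If $\theta\ge\theta_+$, there is a nonempty open set of pairs $(x^0,x^1)$ from which Algorithm 1 never stops.*

(ii) *If $\theta_-<\theta<\theta_+$, there is at least one pair from which it never stops.*

*In both cases, the sequences converge to smooth points.*

*Proof.* Let $\bar x$ and $v$ be as in Definition 1. With $e=(1,0)^\top$, put
$$b=\frac{\mu}{\chi(\theta^2)}(\theta^2,1)^\top,\qquad M=\theta^{-2}R,\qquad \kappa=\tfrac12\theta(1+\theta)\langle\nabla^2\varphi(\bar x)v,v\rangle>0.$$
Then $Rb+\mu e=\theta^2b$. By Lemma 2, $b_1>0$ and $M$ multiplies the norm $|\cdot|$ by $\sqrt{\mu/\theta^3}$. For a small $t>0$, define
$$t_k=t\theta^{k-1},\quad u^k=\frac{d^k}{t_k},\quad \kappa_k=\tfrac12\theta(1+\theta)\langle\nabla^2\varphi(x^k)u^k,u^k\rangle,\quad \zeta_k=\frac{\xi_k}{t_k^2}-\kappa_kb.$$
Call the index $k$ *good* if
$$\|x^k-\bar x\|\le\delta,\qquad\|u^k-v\|\le\delta,\qquad|\zeta_k|\le\delta.$$

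At a good index, $\|d^k\|=O(t_k)$ and $|\xi_k|=O(t_k^2)$. For small $t$, Remark 2 gives $\theta_k=\theta$, and (13) becomes
$$\mu\varphi(w^k)/t_k^2=\theta^2b_1\kappa_k+(R\zeta_k)_1+O(t_k).$$
Fix $\delta$ so small that (13) and (14) apply within distance $2\delta$ of $\bar x$, and that the first two terms on the right add up to at least $\theta^2b_1\kappa/2$ at every good index. For small $t$, we then have $w^k\notin S$.

By (14), $u^{k+1}-u^k=O(t_k)$. Since $\varphi$ is $C^3$, also $\kappa_{k+1}-\kappa_k=O(t_k)$. Moreover,
$$\xi_{k+1}/t_{k+1}^2=\theta^{-2}\big(R\xi_k/t_k^2+\mu\kappa_ke\big)+O(t_k)=M\zeta_k+\kappa_kb+O(t_k).$$
Consequently, at every good index,
$$\|x^{k+1}-x^k\|+\|u^{k+1}-u^k\|+|\zeta_{k+1}-M\zeta_k|\le Kt_k,\tag{16}$$
where $K$ does not depend on $k$ or on small $t$.

Now let $\zeta$ lie in the disc $\Delta=\{|\zeta|\le\delta\}$. Write $(y_1,y_0)^\top=\kappa b+\zeta$ and $\nu=\nabla\varphi(\bar x)/\|\nabla\varphi(\bar x)\|^2$, and start from
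$$x^1=\bar x+t^2y_1\nu,\qquad x^0=\bar x-tv+t^2\big(y_0-\tfrac12\langle\nabla^2\varphi(\bar x)v,v\rangle\big)\nu.$$
Then $\xi_1=t^2(\kappa b+\zeta)+O(t^3)$. Enlarging $K$, we get
$$\|x^1-\bar x\|+\|u^1-v\|+|\zeta_1-\zeta|\le Kt.\tag{17}$$
Fix $t$ so small that, in addition, $Kt/(1-\theta)<\delta/2$.

(i) Here $M$ does not increase norms. For $\zeta=0$, the three quantities in the definition of a good index are below $\delta/2$ at $k=1$. This remains true on a neighborhood of the pair $(x^0,x^1)$. By (16) and induction, all indices are good for every start in that neighborhood.

(ii) Here $M^{-1}$ decreases norms, and we use a Lyapunov–Perron argument. Let $F_k\subset\Delta$ be the closed set of $\zeta$ for which the indices $1,\dots,k$ are good. Define $E_0=\zeta_1-\zeta$ on $\Delta$, and $E_k=\zeta_{k+1}-M\zeta_k$ on $F_k$. These functions of $\zeta$ are continuous. By Tietze's theorem and a radial retraction, extend each $E_k$ with $k\ge1$ continuously to $\Delta$, keeping the bound $|E_k|\le Kt_k$.

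The mapping
$$\zeta\mapsto-E_0(\zeta)-\sum_{j\ge1}M^{-j}E_j(\zeta)$$
sends $\Delta$ continuously into itself, so it has a fixed point. At this fixed point, induction on $k$ using (16) and (17) shows that
$$\zeta_k=-\sum_{j\ge k}M^{k-1-j}E_j$$
and that $k$ is good.

In both cases the algorithm never stops. The limit lies in $\partial S$ within distance $\delta$ of $\bar x$, so it is smooth. □

**Corollary 1.** *Assume (H). If $\theta_-<\theta<\theta_+$, then for almost every $(x^0,x^1)$, Algorithm 1 stops or converges to a point of $\partial C\cap A^{-1}(\partial Q)$.*

*If $C=\mathbb R^n$ and $\operatorname{rank}A\ge2$, then it stops for almost every $(x^0,x^1)$ if and only if $\theta_-<\theta<\theta_+$. In this case there is no $\theta$ for which it stops from every start.*

*Proof.* The first assertion and the "if" part follow from Lemma 3 and Theorem 2. For $\theta\le\theta_-$, Theorem 1 applies on the nonempty open set $\{g(x^1)>q\,g(x^0)\}$.

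The rest follows from Theorem 3 once we find a curved point. Let $\bar x$ maximize $\|Ax\|^2$ over $S=A^{-1}Q$. Then $A\bar x\ne0$, so $\bar x\in\partial S$ and $A^*A\bar x=\ell\nabla\varphi(\bar x)$ for some $\ell>0$. The second-order necessary condition gives
$$\|Av\|^2\le\ell\langle\nabla^2\varphi(\bar x)v,v\rangle\qquad\text{for all }v\perp\nabla\varphi(\bar x).$$
Since $\operatorname{rank}A\ge2$, some such $v$ has $Av\ne0$. □

We now turn to polyhedra. There the exceptional set and the upper bound on $\theta$ disappear, but the corners matter. Let $N_S(x)$ be the normal cone to $S$ at $x$. For $c\in(0,1]$, consider the condition
$$\langle u,v\rangle\ge c\|u\|\|v\|\qquad\text{for all }x\in S\text{ and }u,v\in N_S(x).\tag{18}$$
For example, (18) holds for some $c>0$ for every system $Ax\ge b$ whose matrix has positive entries.

**Theorem 4.** *Let $C$ and $Q$ be polyhedra in finite-dimensional spaces, and let (18) hold. If*
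$$(1-\theta)^2<\lambda\big(1-\theta+c\,\theta(3+\theta)\big),\tag{19}$$
*then Algorithm 1 stops for every $(x^0,x^1)$.*

*Proof.* Suppose that the sequence is infinite, and translate its limit to $0$. Near the origin, $C$ and $Q$ coincide with cones. Hence $g$ coincides near $0$ with a positively homogeneous convex function $g_0$, whose zero set is the tangent cone of $S$ at $0$.

Put $\sigma_k=\|s^k\|>0$. Euler's identity and the gradient inequality for $g_0$ show that, for all $k\ge k_0$ with $k_0$ large,
$$\langle s^k,w^k\rangle=\sigma_k^2/\lambda,\qquad s^k\in N_S(0).\tag{20}$$
Since $x^k\to0$, we also have
$$w^k=s^k-\sum_{j\ge k+2}d^j.\tag{21}$$

We first show that the safeguard becomes inactive. By (10), for $j>k_0$ the vector $-d^j$ is the sum of $s^{j-1}$, a nonnegative combination of $s^{k_0},\dots,s^{j-2}$, and a vector of norm at most $K\theta^j$. Put $\alpha_k=\sum_{j\ge k}\sigma_j$. Then (18), (20) and (21) give
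$$\sigma_k/\lambda\ge c\,\alpha_k-K\theta^k.$$
Thus $\alpha_k$ is finite and $\alpha_{k+1}\le(1-\lambda c)\alpha_k+K\theta^k$. So $\sigma_k$, and therefore $\|d^k\|$, decays geometrically. By Remark 2, we may enlarge $k_0$ so that $\theta_k=\theta$ for $k\ge k_0$.

At each step, the vector $x^k+\frac{\theta}{1-\theta}d^k$ now changes by $-s^k/(1-\theta)$, and it tends to $0$. Consequently,
$$(1-\theta)w^k=\sum_{j\ge k}s^j-\theta^2d^k,\qquad d^k=\theta^{k-k_0}d^{k_0}-\sum_{j=k_0}^{k-1}\theta^{k-1-j}s^j.\tag{22}$$

*Case 1: $\sum_j\theta^{-j}\sigma_j=\infty$.* Put $\beta_k=\sum_{j=k_0}^{k-1}\theta^{k+1-j}\sigma_j$, so that $\theta^k=o(\beta_k)$. Taking the inner product of (22) with $s^k/\sigma_k$ gives
$$\frac{1-\theta}{\lambda}\sigma_k\ge(1-c)\sigma_k+c(\alpha_k+\beta_k)-K\theta^k.$$
Set $\Gamma=c^{-1}\big((1-\theta)/\lambda-1+c\big)$ and $r_k=\beta_k/\alpha_k$. The last inequality becomes
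$$\Gamma\,\sigma_k/\alpha_k\ge(1-o(1))(1+r_k).$$
Hence $\Gamma>0$, and $r_k$ is bounded because $\sigma_k<\alpha_k$. From $\alpha_{k+1}=\alpha_k-\sigma_k$ and $\beta_{k+1}=\theta\beta_k+\theta^2\sigma_k$, we obtain
$$r_{k+1}-\theta r_k=(r_{k+1}+\theta^2)\,\sigma_k/\alpha_k.$$
Let $r=\liminf r_k$, and pass to a subsequence along which $r_{k+1}\to r$. This yields
$$\Gamma(1-\theta)r\ge(1+r)(r+\theta^2)=(1+\theta)^2r+(r-\theta)^2.$$
Thus $r>0$ and $\Gamma(1-\theta)\ge(1+\theta)^2$, which is the negation of (19).

*Case 2: $\sum_j\theta^{-j}\sigma_j<\infty$.* By (22), there is a vector $v$ such that
$$\theta^{-k}d^k=v+\sum_{j\ge k}\theta^{-1-j}s^j,\qquad \theta^{-k}w^k\longrightarrow-\frac{\theta^2}{1-\theta}v.$$
Since $g$ is Lipschitz, $g(w^k)=O(\sigma_k)=o(\theta^k)$. Therefore $g_0(-v)=0$, so $-v$ lies in the tangent cone and $\langle s^k,v\rangle\ge0$ for $k\ge k_0$. Together with (18), this gives $\langle s^k,d^j\rangle\ge0$ for all $j,k\ge k_0$. Now (20) and (21) yield $\sigma_k^2/\lambda\le\sigma_k^2$, which contradicts $\lambda<1$. □

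For $c=1$, condition (19) reads $\theta>\theta_-$, which is optimal by Theorem 1. The bound is also optimal for every smaller $c$.

**Theorem 5.** *Let $0<c<1$, and let the inequality in (19) be strictly reversed. Then there is a finite-dimensional polyhedral problem satisfying (18), together with a start from which Algorithm 1 never stops.*

*Proof.* For $\rho\in(\theta,1)$, define $\omega_j=\rho^j$ if $j\ge0$ and $\omega_j=\theta^{1-j}\rho^j$ if $j<0$. Then
$$\Sigma(\rho):=\sum_{j\in\mathbb Z}\omega_j=\frac1{1-\rho}+\frac{\theta^2}{\rho-\theta}.$$
This function takes the value $(1+\theta)^2/(1-\theta)$ at $\rho_0=2\theta/(1+\theta)$, and it tends to infinity as $\rho\to1$. By hypothesis, we can therefore choose $\rho_1\in(\rho_0,1)$ with
$$1-c+c\Sigma(\rho_0)<\frac{1-\theta}{\lambda}<1-c+c\Sigma(\rho_1).$$

For $i\in\mathbb Z/n\mathbb Z$, let $\Sigma_i$ be the sum of the $\omega_j$ with $j\equiv i\pmod n$. As $n\to\infty$, uniformly for $\rho\in[\rho_0,\rho_1]$, we have $\Sigma_0\to1$ and $\max_{i\ne0}\Sigma_i\le\rho_1+o(1)$. By the intermediate value theorem, we can fix $n$ and $\rho$ such that
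$$c\Sigma+(1-c)\Sigma_0=\frac{1-\theta}{\lambda},\qquad c':=\max_{i\ne0}\frac{c\Sigma+(1-c)\Sigma_i}{c\Sigma+(1-c)\Sigma_0}\in(0,1).$$

Take two bases $(a_i)$ and $(f_i)$ of $\mathbb R^n$, indexed modulo $n$ and consisting of unit vectors, with $\langle a_i,a_j\rangle=c$ and $\langle f_i,f_j\rangle=c'$ for $i\ne j$. Define
$$A^*f_i=a_i,\qquad C=\mathbb R^n,\qquad Q=\{y:\langle f_i,y\rangle\le0\text{ for all }i\}.$$
Every normal vector to $S$ is a nonnegative combination of the $a_i$. So (18) follows from the triangle inequality.

For $k\in\mathbb Z$, put
$$s^k=\rho^ka_k,\qquad d^k=-\sum_{j<k}\theta^{k-1-j}s^j,\qquad x^k=-\sum_{j>k}d^j,\qquad w^k=x^k+\theta d^k.$$
Then $x^{k+1}=w^k-s^k$. As in (22), we have $(1-\theta)w^k=\rho^k\sum_j\omega_ja_{k+j}$. It follows that
$$\langle a_k,w^k\rangle=\rho^k/\lambda,\qquad \langle a_i,w^k\rangle\le c'\rho^k/\lambda\quad(i\not\equiv k).$$
Hence $Aw^k-\lambda^{-1}\rho^kf_k$ lies in $Q$ and is orthogonal to $f_k$, so it equals $P_QAw^k$. Therefore
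$$g(w^k)=\rho^k/\lambda>0,\qquad\nabla g(w^k)=a_k,\qquad G(w^k)=x^{k+1}.$$
The mapping $G$ is positively homogeneous. By Remark 2, a small positive multiple of $(x^k)_{k\ge0}$ is an infinite run of Algorithm 1. □

**Corollary 2.** *Let $U=P_C$ and $T=P_Q$, and let $\theta_k$ be given by (12) with $\theta=1/2$ and $\varepsilon_k=(k+1)^{-2}$, as in [7, Remark 3]. Then the method (3)–(4) stops for almost every start under (H) with $C=\mathbb R^n$. It stops for every start on every finite-dimensional polyhedral problem that satisfies (18) for some $c>0$.*

*Proof.* Here $\lambda=\theta=1/2$. Thus (5) holds, and (19) reduces to $c>0$. Apply Lemma 3 and Theorems 2 and 4. □

## 5. Concluding Remarks

Inertia can turn a method that never reaches the solution set into one that returns an exact solution. For a single strictly feasible analytic constraint with $\operatorname{rank}A\ge2$, this happens almost everywhere precisely when $\theta_-<\theta<\theta_+$. Below this window the iterates do not oscillate, and above it they can slide along the boundary from an open set of starts. For polyhedra with acute normal cones, (19) plays the role that Goffin's condition on the relaxation parameter plays for over-relaxed projections.

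We have not treated nonpolyhedral limit points at which both constraints are active, or the case of equality in (19) when $c<1$. Apart from Remark 3, we give no bound on the stopping index, and no termination result on curved sets for the special starts $x^0=x^1$.
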